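# Inverse Variational Inequalities with Polynomial Bi-Lipschitz Constant Can Require $\exp(c\sqrt n)$ Evaluations

Claude

*Autonomous unpublished manuscript*

Given a closed convex set $\Omega\subset\mathbb R^n$ and a map $f:\mathbb R^n\to\mathbb R^n$, the inverse variational inequality asks for a point $x^*$ with

$$f(x^*)\in\Omega,\qquad \langle f'-f(x^*),x^*\rangle\ge0,\quad\forall f'\in\Omega .$$

When $f$ is invertible, this is a classical variational inequality for $f^{-1}$. We study its cost when only $f$ can be evaluated. Consider the smooth maps satisfying $|x-y|\le|f(x)-f(y)|\le L|x-y|$, with no monotonicity and no bound on higher derivatives assumed. We prove that, for large $n$ and $L$, a randomized algorithm needs $\exp(c\min\{\sqrt n,L^c\})$ evaluations in the worst case merely to halve the residual $|f(x)|$. This holds even if each evaluation returns all derivatives. The bound is $\exp(c\sqrt n)$ once $L$ is a sufficiently large fixed power of $n$. It carries over to well-posed inverse variational inequalities on a ball, which could be solved to accuracy $\epsilon$ with $O(\log(1/\epsilon))$ evaluations of $f^{-1}$.

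*Keywords:* Inverse variational inequality, well-posedness, bi-Lipschitz map, oracle complexity

*2020 Mathematics Subject Classification:* 49J40, 49K40, 65H10, 68Q17

## 1. Introduction and Preliminaries

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the maximum norm, and smooth means $C^\infty$. The problem above is denoted by $IVI(\Omega,f)$. The classical problem $VI(\Omega,F)$ asks for $u^*\in\Omega$ with $\langle F(u^*),u-u^*\rangle\ge0$ for all $u\in\Omega$. For invertible $f$, the substitution $u=f(x)$ identifies $IVI(\Omega,f)$ with $VI(\Omega,f^{-1})$. The inverse problem is studied separately because, in equilibrium control, one observes the response $f(x)$ to a control $x$ and has no access to $f^{-1}$ [8].

Well-posedness of variational inequalities goes back to Lucchetti and Patrone [16]. Hu and Fang [10], motivated by its connection with numerical methods, extended it to inverse variational inequalities. They showed that for monotone hemicontinuous $f$ it amounts to unique solvability. This leaves a basic question. If $f$ and $f^{-1}$ are both Lipschitz, and the problem is well-posed with a good modulus, can it be solved from a moderate number of observations of $f$?

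With more structure, efficient methods exist. Examples are the extragradient method for monotone maps [15], damped Newton steps when the Jacobian has a moderate Lipschitz constant, and the recent query-efficient methods under the Minty condition [1] and for contractions in the maximum norm [4]. On the negative side, exponential lower bounds are known for Brouwer fixed points [2, 9, 18] and for local search problems, including ones with a unique solution [7, 11]. They are also known for stationary points of nonsmooth functions [6, 14]. These constructions do not produce bi-Lipschitz homeomorphisms. Those for fixed points hide a path of exponential length, whereas for a bi-Lipschitz map the curve $s\mapsto f^{-1}(sf(0))$, which leads to the zero, is short.

In this paper we answer the question negatively, with a lower bound that is exponential in a power of the dimension.

**Definition 1.1 ([10]).** For $\epsilon\ge0$, let $T_0(\epsilon)$ be the set of $x$ such that $f(x)\in\Omega$ and $\langle f(x)-f',x\rangle\le\epsilon$ for all $f'\in\Omega$. The problem $IVI(\Omega,f)$ is *well-posed* if it has a unique solution $x^*$, and $x_j\to x^*$ whenever $x_j\in T_0(\epsilon_j)$ and $\epsilon_j\to0$.

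**Definition 1.2.** Let $\mathcal F(n,L)$ be the class of smooth diffeomorphisms $f$ of $\mathbb R^n$ such that

$$|x-y|\le|f(x)-f(y)|\le L|x-y|,\quad\forall x,y\in\mathbb R^n .$$

A *query* at $x$ returns the germ of $f$ at $x$, and hence its value and all its derivatives. This is a local oracle in the sense of [17]. Let $Q(n,L)$ be the least number of adaptive queries with which a randomized algorithm finds, for every $f\in\mathcal F(n,L)$ and with probability at least $2/3$, a point $x$ with $|f(x)|\le|f(0)|/2$.

**Theorem 1.3.** *There are absolute constants $c,C_0>0$ such that, for all $n,L\ge C_0$,*

$$Q(n,L)\ge\exp\big(c\min\{\sqrt n,\,L^{c}\}\big).$$

Thus even a bi-Lipschitz constant equal to a suitable power of $\log n$ excludes a polynomial number of queries. Section 5 transfers the bound to well-posed inverse variational inequalities.

The hard map acts on about $\sqrt n$ blocks of variables whose scales decrease geometrically. Until the algorithm has solved the problem posed by the finer blocks, their outputs stay near a submanifold of high codimension. The free directions are used to conceal a random shift of the next coarser block. Each block carries two shifts, which must be found in succession, so the cost doubles from block to block. The main difficulty is to prevent the bi-Lipschitz constant from multiplying as well.

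The shears in Section 3 follow an idea of Klee [13], which also underlies reversible computation [3]. Error-correcting codes were used in fixed point lower bounds by Rubinstein [18], and subspaces as in (1) below go back to Kashin [12]. We use the following randomized form, due to Babichenko, of the theorem of Hirsch, Papadimitriou and Vavasis [9].

**Theorem 1.4 ([2]).** *There are constants $\Lambda_0\ge1$ and $\epsilon_0,c_0\in(0,1]$ such that the following holds for all large $d_0$. Suppose that a randomized algorithm finds, with probability at least $1/2$, a point $\xi$ with $\|h(\xi)-\xi\|_\infty\le\epsilon_0$ for every $h:[0,1]^{d_0}\to[0,1]^{d_0}$ that is $\Lambda_0$-Lipschitz in the maximum norm. Then it uses at least $2^{c_0d_0}$ values of $h$ in the worst case.*

We call such a point $\xi$ an *approximate fixed point*.

We now fix the constants. There is $\gamma_0\in(0,1)$ such that, for large $D$ and $m\le\gamma_0D$, some linear isometry $W:\mathbb R^m\to\mathbb R^D$ satisfies

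$$|(Wt)_I|\le|t|/4\quad\text{for all $t$ and all sets $I$ of at most $\gamma_0D$ coordinates.}\tag{1}$$

Indeed, for an $r\times m$ standard Gaussian matrix, each of the events $s_{\max}>\sqrt r+\sqrt m+s$ and $s_{\min}<\sqrt r-\sqrt m-s$ has probability at most $e^{-s^2/2}$ [5, Theorem II.13]. Take $s=\sqrt D/10$ and $\gamma_0$ small. A union bound gives a $D\times m$ matrix with $s_{\min}\ge0.8\sqrt D$ whose submatrices of at most $\gamma_0D$ rows have norm at most $0.2\sqrt D$. Let $W$ be an isometry onto its range.

From now on $d$ is a large integer, and

$$p=\lceil2/\gamma_0\rceil,\quad\gamma=10^{-6}\gamma_0,\quad D=pd,\quad m=d+1,\quad k_0=\lceil\gamma D\rceil,\quad d_0=\lfloor\gamma d/9\rfloor .$$

We put $X=\mathbb R^D=(\mathbb R^d)^p$, and $h$ is any map as in Theorem 1.4.

**Definition 1.5.** The symbol *poly* denotes a quantity bounded by a power of $d$, uniformly in $h$ and in all random choices. A *scale* is a number in $(0,1]$, depending only on $d$, whose reciprocal is poly. A smooth map is *tame* if its derivatives of each fixed positive order are poly. A diffeomorphism is tame if it and its inverse are tame, jointly in any parameters. A Riemannian metric is tame if its matrix is tame and has eigenvalues between $1/\mathrm{poly}$ and poly.

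Tameness is preserved by a bounded number of compositions and by products of polynomially bounded factors. It is preserved by the implicit function theorem when the relevant Jacobian has a polynomially bounded inverse. It is also preserved by inverses, square roots and logarithms of positive definite matrices with eigenvalues between $1/\mathrm{poly}$ and poly. By mollification, a poly-Lipschitz function has a tame approximation to within any scale. Likewise, two sets at distance $1/\mathrm{poly}$ are separated by a tame function with values in $[0,1]$.

For $y\in X$, let $\rho_k(y)$ be the $k$-th smallest of the numbers $\operatorname{dist}(y_i,\mathbb Z)$. It is nondecreasing in $k$ and 1-Lipschitz in the maximum norm. For a scale $r$, fix a tame function $\omega_{k,r}:X\to[0,1]$ with

$$\omega_{k,r}=1\ \text{ on }\{\rho_k\le r\},\qquad\omega_{k,r}=0\ \text{ on }\{\rho_k\ge2r\}.$$

Finally, $\omega:\mathbb R\to[0,1]$ is a fixed smooth function equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

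## 2. Rounding and Product Coordinates

This section provides two tools. The first is a map whose values have few nearly integer coordinates, except at points that are hard to find.

**Lemma 2.1.** *For each scale $\ell\le1/4$ there are a scale $\delta\le\ell$ and a tame map $P:X\to X$, depending on $h$, with the following properties.*

*(i) $P$ acts separately on the $p$ factors $\mathbb R^d$, and $\|P(x)-x\|_\infty\le\ell$.*

*(ii) The germ of $P$ at any point $x$ can be found from poly values of $h$.*

*(iii) If $\rho_{k_0}(P(x))\le3\delta$, these values yield an approximate fixed point of $h$.*

A point $x$ with $\rho_{k_0}(P(x))\le3\delta$ is called a *defect* of $P$.

**Proof.** We first smooth $h$. Let $\operatorname{pr}$ be the projection onto $[0,1]^{d_0}$. Take the standard triangulation of a cubical grid in $\mathbb R^{d_0}$ with mesh $\epsilon_0/(2\Lambda_0)$. For each vertex $w$, choose a tame function $\psi_w$ with values in $[0,1]$. We require it to equal 1 where the hat function of $w$ is at least $1/(d_0+1)$, and 0 where the hat function is at most half of that. Put

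$$\tilde h=\sum_w\psi_w\,h(\operatorname{pr}w)\Big/\sum_w\psi_w .$$

This map is tame, takes values in the cube, and is within $\epsilon_0/2$ of $h\circ\operatorname{pr}$ in the maximum norm. Each of its germs involves at most $d_0+1$ values of $h$. If $\|\tilde h(\xi)-\xi\|_\infty\le\epsilon_0/2$, then $\operatorname{pr}\xi$ is an approximate fixed point.

Next, there is a $d\times d_0$ matrix $V$ with

$$d^{-3}\|\xi\|_\infty\le\|(V\xi)_I\|_\infty\le\|\xi\|_\infty\quad\text{whenever }|I|\ge\gamma d/3.\tag{2}$$

To see this, take independent standard Gaussian vectors $g_1,\dots,g_d\in\mathbb R^{d_0}$ and a $d^{-2}$-net of the unit sphere with at most $(3d^2)^{d_0}$ points. The probability that some net point $\xi$ has $|\langle g_i,\xi\rangle|\le2/d$ for at least $\gamma d/3$ indices is at most

$$(3d^2)^{d_0}\,2^d\,(2/d)^{\gamma d/3}=o(1).$$

Also, $\max_i|g_i|\le d$ with probability $1-o(1)$. Hence the rows $g_i/d^2$ give (2).

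We now describe one rounding step on $\mathbb R^d$. Let $\alpha\le1/4$ be a scale and let $j\ge\gamma d$. Put $\Lambda=4d^3/\alpha$ and $\alpha'=\epsilon_0/(6\Lambda)\le\alpha/4$. Call $(y,\xi)\in\mathbb R^d\times[0,1]^{d_0}$ *bad* if both of the following hold:

- at most $j$ coordinates of $y$ are within $\alpha$ of $\mathbb Z$;
- more than $2j/3$ coordinates of $y+\frac\alpha4V\xi$ are within $\alpha'$ of $\mathbb Z$.

Any two bad pairs satisfy

$$\|\xi-\xi'\|_\infty\le\Lambda\|y-y'\|_\infty+2\Lambda\alpha'.\tag{3}$$

This is clear if $\|y-y'\|_\infty>\alpha/4$. Otherwise, the two sets of more than $2j/3$ indices both lie in $\{i:\operatorname{dist}(y_i,\mathbb Z)\le\alpha\}$. They therefore share more than $j/3$ indices. At a shared index the nearby integers coincide, so

$$\big|y_i-y_i'+\tfrac\alpha4(V(\xi-\xi'))_i\big|\le2\alpha'.$$

Now (2) gives (3).

For each $i$, take the infimum of $\xi_i'+\Lambda\|y-y'\|_\infty$ over all bad pairs $(y',\xi')$, or zero if there are none. This is a $\Lambda$-Lipschitz function of $y$. Mollify it with error at most $\Lambda\alpha'$. By (3), we obtain a tame map $\Xi:\mathbb R^d\to\mathbb R^{d_0}$, independent of $h$, such that $\|\Xi(y)-\xi\|_\infty\le\epsilon_0/2$ for every bad pair $(y,\xi)$. The rounding step is

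$$y\longmapsto y+\tfrac\alpha4V\tilde h(\Xi(y)).$$

If $(y,\tilde h(\Xi(y)))$ is bad, then $\operatorname{pr}\Xi(y)$ is an approximate fixed point. Otherwise, a point with at most $j$ coordinates within $\alpha$ of $\mathbb Z$ is sent to a point with at most $2j/3$ coordinates within $\alpha'$ of $\mathbb Z$.

Start from $(j,\alpha)=(d,\ell)$, and repeat with $(2j/3,\alpha')$ until $j<\gamma d$. The number of steps is an absolute constant, and the total displacement is at most $\ell$ in the maximum norm. Apply the resulting map to each factor of $X$, and let $3\delta$ be the last tolerance. □

The second tool shows that the points with few nearly integer coordinates lie in an open set that splits off an $m$-dimensional ball. Let $\mathbb B_r$ be the open ball of radius $r$ about 0 in $\mathbb R^m$.

**Lemma 2.2.** *Let $\eta_*\le1/4$ be a scale and let $H=\{\rho_{4k_0}<\eta_*\}$. There are open sets $O_0,O$ with $X\setminus H\subset O_0\subset O\subset X$, a submanifold $\Sigma\subset X$, a diffeomorphism $(\sigma,\tau):O\to\Sigma\times\mathbb B_4$, a function $\kappa:\Sigma\to[0,1]$, and a tame metric $g$ on $X$ such that:*

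*(i) $\sigma$ and $\tau$ are tame, and $\kappa$ and $(\sigma,\tau)^{-1}$ are restrictions of tame maps;*

*(ii) on $O_0$ we have $\kappa\circ\sigma=1$, $|\tau|<1$ and $g=|\mathrm d\sigma|^2+|\mathrm d\tau|^2$;*

*(iii) the closure in $X$ of $\{\kappa\circ\sigma\ne0,\ |\tau|\le3\}$ lies in $O$.*

**Proof.** Put $U(y)=\sum_i(1-\cos y_i)$, $\nu=\sqrt{2U}$ and $R=\sqrt{\gamma_0D}/100$. The function $\nu$ is 1-Lipschitz, and $|\nabla U|\le\nu$. If $\nu(y)\le100R$, then $\cos y_i<1/2$ for at most $\gamma_0D$ indices. By (1),

$$W^{\mathsf T}\nabla^2U(y)W\succeq\Big(\frac12\cdot\frac{15}{16}-\frac1{16}\Big)I\succeq\frac14I.\tag{4}$$

Hence $\Sigma=\{s:\nu(s)<4R,\ W^{\mathsf T}\nabla U(s)=0\}$ is a submanifold transversal to the range of $W$. The map

$$\Sigma\times\mathbb B_4\ni(s,\tau)\longmapsto s+5RW\tau\tag{5}$$

is injective. Otherwise, the restriction of $U$ to a translate of that range would have two critical points in $\Sigma$ at distance less than $40R$, contrary to (4). By the implicit function theorem, (5) has an open image and a tame inverse.

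Suppose that $\nu(y)\le R$. On $\{|t|\le5R\}$, the function $t\mapsto U(y-Wt)$ is $1/4$-strongly convex, and its gradient at 0 has norm at most $R$. Its minimizer therefore satisfies $|t|\le4R$. So $y$ has the form (5) with $\nu(s)\le R$ and $|\tau|<1$.

Choose a tame increasing diffeomorphism $\beta$ of $\mathbb R$ with $\beta(u+1)=\beta(u)+2\pi$ that maps $[\eta_*,1-\eta_*]$ into $[-1/D,1/D]$. Apply it coordinatewise. If $y\notin H$, then

$$\nu(\beta(y))^2\le16k_0+1\le R^2.$$

Let $O$ be the inverse image under $\beta$ of the image of (5), and define $(\sigma,\tau)$ by $\beta(y)=\sigma+5RW\tau$. Set $O_0=\{\nu\circ\sigma<2R,\ |\tau|<1\}$ and $\kappa=\omega(\nu^2/(4R^2))$. Property (iii) holds because

$$\{s\in\Sigma:\nu(s)\le3R\}+5RW\overline{\mathbb B}_3$$

is closed. Finally, let $g$ be the convex combination of $|\mathrm d\sigma|^2+|\mathrm d\tau|^2$ and the Euclidean metric, with weight $\kappa(\sigma)\omega(|\tau|)$ on the former. □

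## 3. Concealing a Random Shift

In this section we construct a diffeomorphism of $X\times\mathbb R^m$ that contains a random shift of $X$. Queries whose $\mathbb R^m$-component is small will almost never reveal the shift.

Fix $k\in\{k_0,2k_0\}$ and a scale $\ell\le1/100$, and take $P,\delta$ from Lemma 2.1. Choose a scale $\vartheta\le\delta/4$ so small that $\sqrt D\,\vartheta\operatorname{Lip}(\omega_{k,\ell})\le1/2$ and

$$\|P(x)-P(x')\|_\infty\le\delta/4\quad\text{whenever }\|x-x'\|_\infty\le\vartheta.\tag{6}$$

Put $\eta=\vartheta/(7d)$. Let $\theta$ be uniformly distributed on $\{\vartheta/d,2\vartheta/d,\dots,\vartheta\}^D$. For $b\in[0,1]$, define

$$\varphi_b(x)=x+b\,\omega_{k,\ell}(x)\theta,\qquad Y_\theta=\{x:\rho_k(\varphi_1(x))\le3\eta\}.$$

The maps $\varphi_b$ are tame diffeomorphisms. For each fixed $x$,

$$\operatorname{Prob}(x\in Y_\theta)\le2^{-D}.\tag{7}$$

Indeed, if $\rho_k(x)>\ell$, then $x\notin Y_\theta$. Otherwise $\varphi_1(x)=x+\theta$, and each coordinate is within $3\eta$ of $\mathbb Z$ with probability at most $1/d$. The probability in (7) is then at most $2^Dd^{-k}\le2^{-D}$.

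**Lemma 3.1.** *Let $g$ be a tame metric on $X$, independent of $h$ and $\theta$. There is a tame family $G_{a,b}$, $a,b\in[0,1]$, of diffeomorphisms of $X\times\mathbb R^m$ with the following properties.*

*(i) $G_{a,b}(x,t)=(\varphi_b(x),t)$ if $a=0$, or $|t|\ge d$, or $\rho_k(x)>12\ell$. The same holds if $b=1$ and $\rho_{2k}(\varphi_1(x))<\eta/2$.*

*(ii) There is a scale $r$ with this property. If $x$ is not a defect and $|t|\le r$, then the germs at $(x,t)$ of the families $G_{a,0}$ and $G_{1,b}$, taken jointly with their parameter, are the same for all $\theta$ such that $x\notin Y_\theta$.*

*(iii) At each point $(x,0)$, the pullback under $G_{a,b}$ of $g+|\mathrm dt|^2$ has the form $\langle A\dot x,\dot x\rangle+|\dot t|^2$, where $A$ is positive definite.*

*(iv) Given $\theta$, each germ of the family can be found from poly values of $h$.*

**Proof.** We build an isotopy from shears, confine its effect to the track of a thin tube, and then correct its derivative along the tube.

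*Step 1: shears.* Write $t=(u,v)\in\mathbb R^d\times\mathbb R$. Choose a tame path $s:\mathbb R\to[0,1]^D$ such that $s(v)=0$ for $v\le1/4$ and $s(v)=\mathbf 1$ for $v\ge3/4$. We also require that, for each $v$, at most one coordinate of $s(v)$ lies outside $\{0,1\}$. With $\odot$ denoting the coordinatewise product, put

$$\Delta_v(z)=s(v)\odot(P(z)-z).$$

For $z=(z^1,\dots,z^p)\in X$, define $\Psi_v(z,u)=(y,u_p)$ by

$$u_0=u,\qquad u_i=\tfrac\eta4u_{i-1}+\Delta_v^i(z^i),\qquad y^i=z^i+u_i\quad(1\le i\le p).$$

These equations can be solved backwards, starting from $z^p=y^p-u_p$. Since $p$ is a constant, $\Psi_v$ is a tame diffeomorphism. The map $\Psi_0$ is linear and fixes $X\times\{0\}$ pointwise. Set

$$\Gamma(x,u,v)=\big(\Psi_v\Psi_0^{-1}(z,u),\,v\big),\qquad z=x+b\,\omega_{k,\ell}(x)\,(\mathbf 1-s(v))\odot\theta.\tag{8}$$

This is a tame diffeomorphism, equal to $\varphi_b\times\mathrm{id}$ for $v\le1/4$.

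If $u=0$, then $\|u_i\|_\infty\le2\ell$ for all $i$. Hence we can choose a scale $r_1\le1/8$ such that, for $|u|\le2r_1$, the $X$-component $y$ of (8) satisfies

$$\|y-z-\Delta_v(z)\|_\infty\le\eta/2,\tag{9}$$

and its $\mathbb R^d$-component has norm at most $\sqrt d$. We also require that $P$ and $\varphi_1$ change by less than $\eta$ when their argument changes by at most $r_1$.

*Step 2: confinement.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $[-1,1]$ and to 0 outside $(-4,4)$, with $|\psi'|\le1/2$. Define

$$\chi(x)=\omega_{k,4\ell}(x)\big(1-\omega_{k,\delta}(P(x))\big)\big(1-\omega_{k,\eta}(\varphi_1(x))\big),$$

$$\Pi(x,u,v)=\big(x,\,u,\,v+a\chi(x)\omega(|u|/r_1)\psi(v)\big),$$

$$G^0_{a,b}=\Gamma\circ\Pi\circ\Gamma^{-1}\circ(\varphi_b\times\mathrm{id}).$$

Both $\Pi$ and $G^0$ are tame diffeomorphisms.

We check (i) for $G^0$. The case $a=0$ is immediate. A point $(y,t')$ moved by $\Gamma\Pi\Gamma^{-1}$ has the form $\Gamma(x,u,v)$ with $|u|\le2r_1$, $|v|\le4$ and

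$$\rho_k(x)\le8\ell,\qquad\rho_k(P(x))\ge\delta,\qquad\rho_k(\varphi_1(x))\ge\eta.$$

Thus $|t'|<d$. By (9), $\|y-x\|_\infty\le2\ell$, so $\rho_k(y)\le10\ell$.

Suppose in addition that $b=1$. If $s_i(v)=0$, then $y_i$ is within $\eta/2$ of $\varphi_1(x)_i$. If $s_i(v)=1$, then by (6) it is within $\delta/4+\eta/2$ of $P(x)_i$. Consequently, at most $(k-1)+(k-1)+1$ coordinates of $y$ are at distance less than $\eta/2$ from $\mathbb Z$. This means that $\rho_{2k}(y)\ge\eta/2$. In each of the remaining cases of (i), the point $(\varphi_b(x),t)$ is therefore not moved.

Now let $x\notin Y_\theta$ be a point that is not a defect. If $|x'-x|\le r_1$ and $|(u,v)|\le r_1$, then $\chi(x')=\omega_{k,4\ell}(x')$, and so

$$G^0_{a,b}(x',u,v)=\Gamma(x',u,v'),\qquad v'=v+a\,\omega_{k,4\ell}(x').\tag{10}$$

Here $\theta$ enters only through $b\,\omega_{k,\ell}(x')(\mathbf 1-s(v'))\odot\theta$. This vanishes if $b=0$. It also vanishes if $a=1$, because $\omega_{k,\ell}(x')\ne0$ then implies $v'=v+1>3/4$. In these two cases, (10) does not depend on $\theta$.

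*Step 3: correction.* At $(x,0)$, write the pullback of $g+|\mathrm dt|^2$ under $G^0$ as

$$\big\langle A(\dot x+Z\dot t),\dot x+Z\dot t\big\rangle+|S^{-1}\dot t|^2.$$

Here $A,Z,S$ are polynomially bounded tame matrix functions of $(x,a,b)$. The matrices $A$ and $S$ are symmetric and positive definite, with polynomially bounded inverses.

Let $J_1$ be the time-one map of the system

$$\dot x=0,\qquad\dot t=\omega(|t|)(\log S)\,t.$$

The Lipschitz constant of this field in $t$ is $O(\log d)$. Gronwall's inequality, applied to the successive variational equations, shows that $J_1$ and its inverse are tame. Near $t=0$ we have $J_1(x,t)=(x,St)$.

For a sufficiently small scale $r_2$, the map

$$J_2(x,t)=\big(x-\omega(|t|/r_2)Zt,\ t\big)$$

is, for each $t$, a $1/2$-Lipschitz perturbation of the identity in $x$. So it too is a tame diffeomorphism. Put $J=J_2\circ J_1$ and $G=G^0\circ J$.

The map $J$ fixes $(x,0)$, and its derivative there is $(\dot x,\dot t)\mapsto(\dot x-ZS\dot t,S\dot t)$. This proves (iii).

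The map $J$ is the identity for $|t|\ge2$. It is also the identity on $\{x\}\times\mathbb R^m$ whenever $G^0=\varphi_b\times\mathrm{id}$ near $(x,0)$, since then $Z=0$ and $S=I$. Hence (i) passes from $G^0$ to $G$.

The germ of $J$ at $(x,t)$ is determined by the germ of $G^0$ at $(x,0)$. For a small enough scale $r$, the bound $|t|\le r$ implies $|J(x,t)-(x,0)|\le r_1/2$. Thus (ii) follows from (10).

Finally, each germ of $G$ involves a bounded number of germs of $P$, which gives (iv). □

## 4. The Lower Bound

We now iterate Lemma 3.1, bound the distortion of the resulting maps, and prove Theorem 1.3.

We use the data of Section 3 twice. The first set has $(k,\ell)=(k_0,1/100)$ and produces a scale $\eta$. The second, marked by primes, has $(k',\ell')=(2k_0,\eta/300)$ and produces $\eta'$. Apply Lemma 2.2 to

$$H=\{\rho_{4k_0}<\eta'/8\},$$

and use its metric $g$ in both applications of Lemma 3.1.

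Let $N\ge2$ exceed the reciprocals of both scales $r$ in Lemma 3.1(ii). We fix $N$ in Lemma 4.2. Nothing constructed so far depends on it.

Choose a smooth radial embedding $\zeta:\mathbb B_4\to\mathbb R^m$ with

$$\zeta(\tau)=\tau/N\ \text{ on }\mathbb B_1,\qquad\zeta(\mathbb B_2)\supset\overline{\mathbb B}_d,$$

such that the first derivatives of $\zeta$ and $\zeta^{-1}$ are bounded by a polynomial in $d$ and $N$.

Define $\widehat G_{a,b}$ on $X\times X$ as follows. If the second variable lies in $O$, give it the coordinates $\sigma$ and $t=\zeta(\tau)$. Keep $\sigma$ fixed and apply $G_{a\kappa(\sigma),b}$ to $(x,t)$. Elsewhere, put $\widehat G_{a,b}=\varphi_b\times\mathrm{id}$. By Lemmas 2.2(iii) and 3.1(i), this is a smooth family of diffeomorphisms. The factors of a product $X^j$ are called *blocks*, and $\widehat G$ acts on the first two.

Choose smooth functions $c_1,\dots,c_8:\mathbb R\to[0,1]$ that pass from 0 to 1, in this order, on disjoint closed subintervals of $(0,1)$. Let $E_\lambda$, $\lambda\in\mathbb R$, be a smooth family of diffeomorphisms of a product of blocks, with $E_0=\mathrm{id}$. The *barrier* over $E$ is the family of diffeomorphisms

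$$B_\lambda(x,w)=\widehat G_{c_2(\lambda),c_3(\lambda)}\big(x,E_{\mu(\lambda,x)}(w)\big),\qquad x\in X,$$

where

$$\mu(\lambda,x)=c_1(\lambda)\,\omega_{k,16\ell}(x)\big(1-c_4(\lambda)\,\omega_{2k,\eta/8}(\varphi_1(x))\big).$$

We call $E$ its *inner family*. The barrier $B'$ is defined in the same way from the primed data and $c_5,\dots,c_8$. The next lemma applies to both.

**Lemma 4.1.**

*(i) $B_\lambda(x,w)=(x,w)$ if $c_1(\lambda)=0$ or $\rho_k(x)>32\ell$.*

*(ii) If $c_4(\lambda)=1$, then $B_\lambda=\varphi_1\times\mathrm{id}$ on the open set where the first block $y$ of its value satisfies $\rho_{2k}(y)<\eta/8$.*

*(iii) Each $(\lambda,x)$ has a neighborhood on which either $\widehat G=\varphi_{c_3}\times\mathrm{id}$ for all values of the other blocks, or $\mu\equiv1$.*

**Proof.** Statement (i) follows from Lemma 3.1(i). For (ii), note that $\mu=0$ and $\widehat G=\varphi_1\times\mathrm{id}$ where $\rho_{2k}(\varphi_1(x))<\eta/8$. This set is mapped onto $\{\rho_{2k}(y)<\eta/8\}$, and $B_\lambda$ is injective.

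In (iii), the first alternative holds if $c_2$ vanishes near $\lambda$ or if $\rho_k(x)>12\ell$. Otherwise $c_1\omega_{k,16\ell}\equiv1$ nearby. The second alternative then holds if $c_4$ vanishes near $\lambda$ or if $\rho_{2k}(\varphi_1(x))>\eta/4$. In the remaining case, $c_3\equiv1$ and $\rho_{2k}\circ\varphi_1<\eta/2$ nearby, so the first alternative holds again. □

Define random families $E^j_\lambda$ on $X^{j+1}$ by

$$E^0_\lambda=\mathrm{id},\qquad E^{j+1}_\lambda=B'_\lambda\circ B_\lambda .$$

Here $B$ and $B'$ are barriers over two copies of $E^j$. These copies and the shifts $\theta,\theta'$ are independent. The same $h$ is used throughout. Note that $E_0^j=\mathrm{id}$.

Near any $\lambda$, either $c_5\equiv0$ or $c_4\equiv1$. Since $32\ell'<\eta/8$, Lemma 4.1 has the following consequences.

**(P1)** Near each point, jointly in $\lambda$ and the space variables, $E^{j+1}$ equals either $B$ or $B'\circ(\varphi_1\times\mathrm{id})$. The former holds if the first input block lies outside $Y_\theta$.

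**(P2)** If the first block of $E_1^{j+1}(x,w)$ lies in $H$, then $E_1^{j+1}=(\varphi_1'\circ\varphi_1)\times\mathrm{id}$ near $(x,w)$. Moreover, $x\in Y_\theta$ and $\varphi_1(x)\in Y'_{\theta'}$.

For (P2), apply Lemma 4.1(ii) first to $B'$ and then to $B$, using $\eta'/8+\ell'<\eta/8$.

Give $X^{j+1}$ the norm

$$\|(z_0,\dots,z_j)\|=\sum_{i=0}^jN^{-i}|z_i|.$$

**Lemma 4.2.** *One can choose $N=\mathrm{poly}$ so that, for all $j\le d$ and all realizations, the Lipschitz constants of $E^j_\lambda$ and $(E_\lambda^j)^{-1}$ in this norm are poly. So is $\sup\|\partial_\lambda E_\lambda^j\|$.*

**Proof.** Let $C$ be a sufficiently large power of $d$, independent of $N$ and $j$. Let $M$ be a sufficiently large polynomial in $d$ and $N$, independent of $j$. Dots denote tangent vectors.

Suppose that $(y,t')=G(x,t)$ with $|t|\le1/N$. Lemma 3.1(iii) and tameness give

$$|\dot y|_g\le C|\dot x|+(1+C/N)|\dot t|,\tag{11}$$

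and, when $\dot t'=0$,

$$|\dot x|\le C|\dot y|_g,\qquad|\dot t|\le(1+C/N)|\dot y|_g.\tag{12}$$

These bounds remain valid if $G$ is preceded by a tame diffeomorphism in $x$, as in (P1).

Consider the barrier that acts near a given point according to (P1). Let $y_*$ be the first block of the value of its inner family. By Lemma 4.1(iii), one of three cases occurs.

*Case I.* Locally, $E_\lambda^{j+1}(x,w)=(\Phi_\lambda(x),E^j_{\mu(\lambda,x)}(w))$. Here $\Phi_\lambda$ is a tame family of diffeomorphisms and $\mu$ is tame, with bounds independent of $N$.

*Case II.* Locally $\mu\equiv1$, and $y_*\notin H$. Then $y_*\in O_0$, so $\kappa=1$ and $t=\tau(y_*)/N$ nearby. By Lemma 2.2(ii),

$$N|\dot t|\le|\dot y_*|_g,\quad\text{with equality if }\dot\sigma=0.\tag{13}$$

*Case III.* Locally $\mu\equiv1$, and $y_*\in H$. By (P2), or trivially if $j=0$, the inner map acts nearby on its first block alone, by a tame diffeomorphism. Thus $E^{j+1}$ acts on only two blocks. All first derivatives of it and of its inverse, including those in $\lambda$, are bounded by $M$.

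Taking suprema over points, parameters and realizations, define:

- $\mathsf A_j$, the norm of the derivative of the first block of $E^j_\lambda$, from $\|\cdot\|$ to $|\cdot|_g$;
- $\mathsf V_j$, the norm of the derivative of $(E^j_\lambda)^{-1}$ restricted to the first block, from $|\cdot|_g$ to $\|\cdot\|$;
- $\mathsf S_j=\sup\|\partial_\lambda E^j_\lambda\|$ and $\mathsf S_j'=\sup\|\partial_\lambda(E^j_\lambda)^{-1}\|$.

All four are at most $M$ for $j=0$. We claim that

$$\begin{aligned}
\mathsf A_{j+1}&\le\max\{M,(1+C/N)\mathsf A_j\},\\
\mathsf S_{j+1}&\le M+C\mathsf S_j/N,\\
\mathsf V_{j+1}&\le M+\max\{(1+C/N)\mathsf V_j,\ C\mathsf S_j'/N\},\\
\mathsf S'_{j+1}&\le M+\max\{C\mathsf V_j,\ C\mathsf S_j'/N\}.
\end{aligned}\tag{14}$$

Case III contributes at most $M$ to each line. In Case I, the chain rule gives the respective bounds

$$C,\qquad C+C\mathsf S_j/N,\qquad C+C\mathsf S_j'/N,\qquad C+C\mathsf S_j'/N.$$

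In Case II, (11) and (13) give

$$|\dot y|_g\le C|\dot x|+(1+C/N)\mathsf A_j\|\dot w\|/N,$$

which proves the first line. The second holds because the inner map does not vary with $\lambda$.

For the third line, vary only the first output block. Then $\dot\sigma=0$ and $\dot t'=0$, and the value of the inner map varies only in its first block. By (13),

$$\|\dot w\|/N\le\mathsf V_j|\dot t|.\tag{15}$$

Now apply (12). For the fourth line, vary $\lambda$ at unit speed with the output fixed. Then $\dot\sigma=0$ and $|\dot x|,|\dot t|\le C$, and (15) applies again. This proves (14).

Take $N=dC^2$, with $C$ large enough for the earlier requirement on $N$. The quantity $\mathsf U_j=\max\{\mathsf V_j,\mathsf S_j'/C\}$ satisfies

$$\mathsf U_{j+1}\le M+(1+1/d)\mathsf U_j.$$

Hence all four quantities in (14) are poly for $j\le d$.

Finally, let $\mathsf L_j$ be the larger of the two Lipschitz constants in the statement. In Case I, both derivatives at level $j+1$ have norm at most $\mathsf L_j+C(1+\mathsf S_j+\mathsf S_j')$. In Case II, the first two output blocks contribute at most $M(1+\mathsf A_j)$ to the forward derivative. The others contribute at most $\mathsf L_j$, since $\widehat G$ does not change them.

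For the inverse in Case II, split a tangent vector into its first two blocks and the rest. These parts are stretched by at most $M(1+\mathsf V_j)$ and $\mathsf L_j$, respectively. Case III contributes at most $M$. Therefore $\mathsf L_{j+1}\le\mathsf L_j+\mathrm{poly}$, uniformly for $j<d$. □

A query $(\lambda,z)$ to a family returns its germ jointly in $\lambda$ and $z$. A query to $E^j$ is *successful* if $\lambda=1$ and the first block of $E_1^j(z)$ lies in $H$.

A query to $B'\circ B$ induces one query to each barrier. A query $(\lambda,x,w)$ to a barrier induces the query $(\mu(\lambda,x),w)$ to its inner family. Call a query *defective* if, somewhere in this recursion, a barrier is queried at a point whose first block is a defect of that barrier's map $P$.

**Lemma 4.3.** *Fix $h$, and put $q_j=2^{j+1}-2$ and $\pi_j=j\,2^{j+1-D}$. For every adaptive strategy querying $E^j$, the following event has probability at most $\pi_j$: for some $i\le q_j$, the $i$-th query is successful and none of the first $i$ queries is defective.*

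**Proof.** The case $j=0$ is trivial. Assume the statement for $j$. Conditioning on its random choices, we may take the strategy to be deterministic.

Consider first a strategy that queries a single barrier over $E^j$ at points $(\lambda_i,x_i,w_i)$. We claim that

$$\operatorname{Prob}\big(\exists i\le q_j+1:\ x_i\in Y_\theta\text{ and queries }1,\dots,i\text{ are not defective}\big)\le\pi_j+(q_j+1)2^{-D}.\tag{16}$$

Take a query that is not defective, has $x\notin Y_\theta$, and induces an unsuccessful inner query. Near this point, $\mu=c_1\omega_{k,16\ell}$, which does not involve $\theta$.

If $\mu<1$, then either $c_1<1$ or $\rho_k(x)>16\ell$, so $\widehat G$ is locally the identity. If $\mu=1$, the first block of the inner value lies outside $H$. Hence $\kappa=1$ nearby and $|t|<1/N\le r$. Near $\lambda$, either $c_3\equiv0$ or $c_2\equiv1$, so Lemma 3.1(ii) applies. In all cases, the answer is obtained from the inner answer by a rule that does not involve $\theta$.

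Run the strategy using this rule for $q_j$ answers, completing the run arbitrarily if the rule becomes inapplicable. This simulated run makes at most $q_j$ queries to $E^j$. It produces points $x_1,\dots,x_{q_j+1}$ that are independent of $\theta$.

Suppose that the event in (16) occurs in the real run. Consider the first query at which either $x_i\in Y_\theta$ or the inner query is successful. The two runs make the same queries up to and including this one. So the simulated run either meets $Y_\theta$, or makes a successful inner query within $q_j$ steps with no defective inner query up to then. By (7) and the induction hypothesis, (16) follows. The same proof applies to $B'$.

Now consider $q_{j+1}=2(q_j+1)$ queries to $E^{j+1}=B'\circ B$. By (P1), the answers are those of $B$ until a query has its first block in $Y_\theta$. Thus (16) bounds the probability that this happens within the first $q_j+1$ queries, with no defective query up to then.

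If none of the first $q_j+1$ queries has its first block in $Y_\theta$, then their answers depend only on $B$. By (P2), none of them is successful. Condition on $B$, which is independent of $B'$. Define a strategy for $B'$ that computes the first $q_j+1$ answers from $B$ alone, and forwards the next $q_j+1$ induced queries to $B'$. In the case under consideration, it reproduces the real run. By (P2), success requires a query to $B'$ whose first block lies in $Y'_{\theta'}$. So (16) applies once more.

The total probability is at most $2\pi_j+2(q_j+1)2^{-D}\le\pi_{j+1}$. □

**Proof of Theorem 1.3.** Put $K=\lfloor c_0d_0/3\rfloor$. Then $K+1\le d$, and $K$ is at least a positive constant times $d$. Let

$$\Theta(z_0,\dots,z_K)=(z_0,N^{-1}z_1,\dots,N^{-K}z_K),\qquad F=\Theta\circ E_1^K\circ\Theta^{-1}.$$

By Lemma 4.2, there is an absolute constant $C_1$ such that $F$ and $F^{-1}$ are $d^{C_1}$-Lipschitz in the Euclidean norm. Since $E_0^K=\mathrm{id}$, the same lemma shows that $|F(0)|$ is poly. If $|F(x)|<\eta'/8$, then the first block of $F(x)$ lies in $H$, so the corresponding query to $E^K$ is successful.

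Suppose that $n\ge pd^2$ and $L\ge d^{2C_1}$. After padding to dimension $n$, the map $f=d^{C_1}(F\times\mathrm{id})$ belongs to $\mathcal F(n,L)$, and so do its translates $f(x_0+\cdot)$. Apply an algorithm with $Q=Q(n,L)$ queries $d$ times. Each time, center it at the best point $x_0$ found so far, and check its output with one more query.

Only $O(\log d)$ halvings are needed to reach $|F|<\eta'/8$. Hence, with probability at least $9/10$, this procedure makes a successful query among at most $1+d(Q+1)$ queries.

Assume that $1+d(Q+1)\le q_K$. Since $\pi_K\to0$, Lemma 4.3 shows that, for every $h$, the procedure makes a defective query with probability at least $1/2$.

Given only an oracle for $h$, we can draw all the shifts ourselves and simulate the procedure. Each query induces fewer than $2^{K+1}$ barrier queries. By Lemmas 2.1(ii) and 3.1(iv), each of these can be answered and tested for a defect using poly values of $h$. By Lemma 2.1(iii), a defect yields an approximate fixed point. The total number of values used is at most

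$$2^{2K+2}\,\mathrm{poly}<2^{c_0d_0},$$

contrary to Theorem 1.4.

Thus $1+d(Q+1)>q_K$, and so $Q(n,L)\ge2^K/d$ for large $d$. It remains to choose

$$d=\Big\lfloor\min\big\{\sqrt{n/p},\ L^{1/(2C_1)}\big\}\Big\rfloor.\qquad\square$$

**Remark 4.4.** The zero of $f\in\mathcal F(n,L)$ has norm at most $|f(0)|$. Searching a net therefore gives $Q(n,L)\le1+(1+4L)^n$. We have not closed the gap between this bound and Theorem 1.3. Nor does the theorem give a superpolynomial bound when $L$ is independent of $n$.

## 5. Links with Classical Variational Inequalities

We conclude by showing that a well-posed inverse variational inequality can be far more expensive than the classical problem to which it is equivalent.

**Theorem 5.1.** *Let $n,L\ge C_0$, and let $\Omega$ be the closed Euclidean ball of radius $1/(8L)$ about 0. Consider all $f\in\mathcal F(n,L)$ with $|f(0)|=1$.*

*(i) Each $IVI(\Omega,f)$ is well-posed, and its solution $x^*$ satisfies*

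$$|x-x^*|\le\sqrt{2\epsilon},\quad\forall x\in T_0(\epsilon),\ \forall\epsilon\ge0.$$

*(ii) With $j\ge1$ evaluations of $f^{-1}$, one can find $x^*$ to within $2^{-j}$.*

*(iii) Suppose that a randomized algorithm queries $f$ and, for every such $f$, returns with probability at least $2/3$ a point $x$ with $f(x)\in\Omega$ or $|x-x^*|\le1/(4L)$. Then it needs at least $\exp(c\min\{\sqrt n,L^c\})-1$ queries in the worst case.*

**Proof.** Put $r=1/(8L)$. If $f(x)\in\Omega$, then $L|x|\ge1-r\ge1/2$. Hence $u(x)=x/|x|$ is $4L$-Lipschitz on $f^{-1}(\Omega)$. A point solves $IVI(\Omega,f)$ exactly when $f(x)=-ru(x)$.

Since $f^{-1}$ is 1-Lipschitz, the map

$$y\longmapsto-ru(f^{-1}(y))$$

is a contraction of $\Omega$ with ratio $4rL=1/2$. This proves existence and uniqueness. Iterating it from 0 proves (ii).

Let $x\in T_0(\epsilon)$. Taking $f'=-ru(x)$ gives $|x|\big(\langle f(x),u(x)\rangle+r\big)\le\epsilon$. Therefore

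$$|f(x)+ru(x)|^2\le2r\big(r+\langle f(x),u(x)\rangle\big)\le4rL\epsilon=\epsilon/2.$$

It follows that

$$|x-x^*|\le|f(x)-f(x^*)|\le\sqrt{\epsilon/2}+r|u(x)-u(x^*)|\le\sqrt{\epsilon/2}+\tfrac12|x-x^*|,$$

which proves (i).

Either kind of output in (iii) satisfies $|f(x)|\le r+1/4<1/2$. Given an arbitrary $f\in\mathcal F(n,L)$, use one query to find $s=|f(0)|$. If $s=0$, return 0. Otherwise, apply the algorithm to $x\mapsto f(sx)/s$ and multiply its output by $s$. This halves the residual, so (iii) follows from Theorem 1.3. □
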